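# With independent scores, an α-Clayton Lévy copula forces a compound vector of subordinators to be stable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Riva-Palacio and Leisen derived the α-Clayton Lévy copulas, which include the Clayton family, from a compound vector of subordinators with a stable directing Lévy measure and independent Gamma scores. We show that the stable measure cannot be replaced. If a compound vector with independent, absolutely continuous scores has an α-Clayton Lévy copula, then its directing measure is exactly stable. No moment, smoothness or regular variation condition is imposed. In dimension at least three, the scores must also be scaled powers of Gamma variables. An example shows that arbitrarily weak dependence between the scores allows non-stable marginals. However, no score density gives a bivariate compound vector with an α-Clayton Lévy copula and two gamma or generalized gamma marginals.

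**Keywords:** Compound random measures, Clayton Lévy copulas, stable subordinators, characterization theorems.

## 1 Introduction

Two constructions of dependent subordinators are common in Bayesian nonparametrics. The first joins given marginals by a Lévy copula, see Kallsen and Tankov (2006). For instance, Epifani and Lijoi (2010) and Leisen and Lijoi (2011) use the Clayton Lévy copula. The second, due to Griffin and Leisen (2017), multiplies the jumps of one directing subordinator by random scores. The resulting compound vectors have simple series representations and are convenient for posterior sampling.

The two constructions meet in the stable case. Griffin and Leisen (2017) noted that a stable directing measure with independent exponential scores produces the Clayton Lévy copula. Riva-Palacio and Leisen (2019), henceforth RPL, took Gamma scores with different shapes and obtained the asymmetric α-Clayton family. They also gave a formula for the Lévy copula of any compound vector, and formulas for its means and correlations.

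Stable subordinators have infinite mean. It is therefore natural to ask whether some other directing measure, with suitably chosen scores, yields the same Lévy copulas with other marginals.

We prove that for independent scores this never happens: the α-Clayton Lévy copula alone forces the directing measure to be stable. The first step is a lower bound on the marginal tails, valid for a wider class of Lévy copulas. We then show by an example that independence cannot be relaxed to approximate independence. We also exclude gamma and generalized gamma marginals for every score density.

The closest characterization we know is that of Kallsen and Tankov (2006): a Lévy process is stable, with index less than two, exactly when it has stable marginals of a common index and a homogeneous Lévy copula. There the stability of the marginals is assumed, whereas here it is the conclusion. Belzile and Nešlehová (2017) found the same dependence functions as extremal limits of Liouville copulas, assuming Dirichlet scores and a regularly varying radial part.

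In logarithmic coordinates our problem resembles that of Kotlarski (1967), who recovered independent variables $T,\xi_1,\xi_2$ from the law of $(T+\xi_1,T+\xi_2)$. Here the law of $T$ is an infinite measure, and each sum is known only up to an unknown monotone transformation. Transformation models have been identified from panel data with covariates, see Evdokimov (2011), but no covariates are available in our setting.

The paper is organized as follows. Section 2 fixes the notation. Section 3 gives the lower bound, and Section 4 the characterization and the example. Section 5 treats gamma and generalized gamma marginals, and Section 6 is a discussion. Proofs are collected in the Appendix.

## 2 Preliminaries

All Lévy intensities are homogeneous, and we omit the time component. We write $a\lesssim b$ if $a/b$ is bounded, and $a\asymp b$ if also $b\lesssim a$.

**Definition 1.** Let $\rho^\star\neq0$ be a measure on $(0,\infty)$ with $\int\min\{1,z\}\rho^\star(dz)<\infty$. Let $\boldsymbol W=(W_1,\dots,W_d)$ have a density $h$ on $(0,\infty)^d$. A vector of subordinators $\boldsymbol Y$ is a *compound vector*, with directing measure $\rho^\star$ and scores $\boldsymbol W$, if its Lévy measure is
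$$\rho(A)=\int\mathbb P[z\boldsymbol W\in A]\,\rho^\star(dz).$$

The tail integral $U(\boldsymbol y)=\rho\big(\prod_i[y_i,\infty)\big)$ and the marginal tail integrals $U_i$ are then finite and continuous for positive arguments. We say that $\boldsymbol Y$ has Lévy copula $\mathcal C$ if
$$U(\boldsymbol y)=\mathcal C(U_1(y_1),\dots,U_d(y_d)),\qquad \boldsymbol y\in(0,\infty)^d.$$
A measure $c\,z^{-\gamma-1}dz$, with $c>0$ and $\gamma\in(0,1)$, is called $\gamma$-stable.

**Definition 2.** Let $\sigma,\alpha_1,\dots,\alpha_d>0$, let $G_i\sim\mathrm{Gamma}(\alpha_i,1)$ be independent, and put $A_i=G_i^\sigma/\mathbb E[G_i^\sigma]$. The *α-Clayton Lévy copula* is
$$\mathcal C_{\sigma,\boldsymbol\alpha}(\boldsymbol s)=\mathbb E\big[\min_i s_iA_i\big].$$

For $d=2$ this is the family in Theorem 7 of RPL, where it is written with incomplete beta functions. The choice $\boldsymbol\alpha=(1,\dots,1)$ gives the Clayton Lévy copula $(\sum_i s_i^{-1/\sigma})^{-\sigma}$.

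**Example 1.** If $\rho^\star$ is $\gamma$-stable, then $U(\boldsymbol y)$ is proportional to $\mathbb E[\min_i(W_i/y_i)^\gamma]$. Hence the Lévy copula is
$$\mathbb E\big[\min_i s_iB_i\big],\qquad B_i=W_i^\gamma/\mathbb E[W_i^\gamma].\tag{1}$$
The scores $W_i=b_iG_i^{\sigma/\gamma}$, with $b_i>0$, give $\mathcal C_{\sigma,\boldsymbol\alpha}$. The working example of RPL is the case $d=2$, $\gamma=\sigma$.

## 3 A lower bound for compound vectors with independent scores

The first result uses only the order of magnitude of the mass that a Lévy copula gives to very unequal jumps.

**Definition 3.** A bivariate positive Lévy copula has *power corners* if, for some $\theta,\theta'>0$ and uniformly in $a,b>0$,
$$a-\mathcal C(a,b)\asymp a\min\{1,(a/b)^\theta\},\qquad b-\mathcal C(a,b)\asymp b\min\{1,(b/a)^{\theta'}\}.$$

The α-Clayton Lévy copula has power corners with $\theta=\alpha_2/\sigma$ and $\theta'=\alpha_1/\sigma$. So does every Lévy copula whose associated measure lies between two positive multiples of an α-Clayton one.

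**Theorem 1.** *Let $\boldsymbol Y$ be a bivariate compound vector with independent scores, having a Lévy copula with power corners. Then there is $\gamma\in(0,1)$ such that*
$$U_1(y)\asymp U_2(y)\asymp\rho^\star((y,\infty))\asymp y^{-\gamma},\qquad 0<y<\infty .$$
*In particular, both marginals have infinite mean.*

Example 1 attains these bounds for every $\gamma\in(0,1)$. It follows from the theorem that the mean, variance and correlation formulas in Theorem 6 of RPL never apply to a vector with independent scores and such a Lévy copula.

## 4 Compound vectors with an α-Clayton Lévy copula

### 4.1 Independent scores

Theorem 1 still allows bounded oscillations around a power law. Our main result excludes all of them.

**Theorem 2.** *Let $d\ge2$, and let $\boldsymbol Y$ be a $d$-variate compound vector with independent scores.*

*a) If $\boldsymbol Y$ has Lévy copula $\mathcal C_{\sigma,\boldsymbol\alpha}$, then $\rho^\star$ is $\gamma$-stable for some $\gamma\in(0,1)$. Hence all marginals are $\gamma$-stable.*

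*b) Let $\rho^\star$ be $\gamma$-stable. For $d=2$, the Lévy copula is $\mathcal C_{\sigma,\boldsymbol\alpha}$ if and only if, with $B_i$ as in (1),*
$$\mathbb E[B_1^{1-\mathrm i\omega}]\,\mathbb E[B_2^{\mathrm i\omega}]=\mathbb E[A_1^{1-\mathrm i\omega}]\,\mathbb E[A_2^{\mathrm i\omega}],\qquad\omega\in\mathbb R .$$
*For $d\ge3$, it is $\mathcal C_{\sigma,\boldsymbol\alpha}$ if and only if each $W_i$ is distributed as $b_iG_i^{\sigma/\gamma}$ for some $b_i>0$.*

Thus Example 1 already lists every Lévy measure that independent scores can produce with this Lévy copula. For $d\geq3$ it also lists every representation. For $d=2$ the scores are not unique. For instance, when $\gamma=\sigma$ one may take $1/W_1\sim\mathrm{Gamma}(\alpha_2+\sigma,1)$ and $1/W_2\sim\mathrm{Gamma}(\alpha_1+\sigma,1)$.

Part b) is a short argument of Kotlarski's type, and the substance is in part a). For its proof we regard the rescalings of $\rho^\star$ as a flow on a compact space of measures, as in Baake and Lenz (2004). The leading term of the copula near an axis excludes continuous spectrum, and the higher terms exclude periodic components. So a stable measure is a limit of rescalings of $\rho^\star$. Concavity of the copula then lets us return to $\rho^\star$ itself.

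### 4.2 Dependent scores

The conclusion of Theorem 2 fails under arbitrarily weak dependence.

**Theorem 3.** *Let $d=2$, $\sigma\in(0,1)$ and $\varepsilon>0$, and let $h_0$ be the density of $(G_1,G_2)$. There is a compound vector whose score density satisfies $|h/h_0-1|\le\varepsilon$ everywhere, whose Lévy copula is $\mathcal C_{\sigma,\boldsymbol\alpha}$, and neither of whose marginals is stable.*

The example is semistable. It builds on the classical description of semistable Lévy measures as sums over a geometric sequence of scales, see Sato (1999, Section 14).

## 5 Application to gamma and generalized gamma marginals

Standard marginals in Bayesian nonparametrics have Lévy measure
$$\rho_i(ds)=\kappa_i\,s^{-1-\gamma_i}e^{-\beta_is}\,ds,\qquad\kappa_i,\beta_i>0,\quad\gamma_i\in[0,1).\tag{2}$$
These include the gamma and inverse Gaussian subordinators. Griffin and Leisen (2017) constructed compound vectors with such marginals. The next result shows that no choice of scores, dependent or not, gives them an α-Clayton Lévy copula.

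**Theorem 4.** *No bivariate compound vector has an α-Clayton Lévy copula and both marginals of the form (2).*

In particular, two gamma processes joined by a Clayton Lévy copula never form a compound vector.

## 6 Discussion

Sklar's theorem allows an α-Clayton Lévy copula to be used with any marginals, as in the insurance application of RPL. Our results describe what is lost in doing so. Once the marginals are not stable with a common index, no representation with independent scores exists. For the marginals (2), no compound representation exists at all.

Two questions are left open. We have not classified the marginals that dependent scores can produce. We also do not know whether Theorem 2 a) holds for every homogeneous Lévy copula with a positive density, since our proof uses the full expansion in Lemma 1 b) below.

## A Proofs

We put $\hat a(\omega)=\int e^{-\mathrm i\omega s}a(s)\,ds$. A function on $\mathbb R$ is called *localized* if it is continuous and decays exponentially at both ends. We use the following classical facts.

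**(F1)** If $k\in L^1(\mathbb R)$, $\hat k$ has no zeros, $\psi$ is bounded and $k*\psi=0$, then $\psi=0$ a.e. (Wiener; see Rudin, 1991, Chapter 9).

**(F2)** If $\varphi(s+t)-\varphi(s)-\varphi(t)$ is bounded on $\mathbb R^2$, then $\varphi$ differs from an additive function by a bounded one (Hyers, 1941).

**(F3)** A continuous flow $(T_x)$ on a compact metric space has an ergodic invariant probability. For any invariant probability and $F,G\in L^2$, write $F(x)=F\circ T_x$. Then
$$\mathbf E[F(r)\overline{G(0)}]=\int e^{\mathrm i\omega r}\tau_{F,G}(d\omega),$$
where $\tau_{F,G}$ has total variation at most $\|F\|_2\|G\|_2$. It is absolutely continuous with respect to both $\tau_F=\tau_{F,F}$ and $\tau_G$.

In the ergodic case, $\tau_{F,G}(\{0\})=\mathbf E[F]\,\overline{\mathbf E[G]}$, eigenvalues are simple, and eigenfunctions have constant modulus. Let $\mathcal K$ be the σ-field they generate. Then $\tau_F$ is purely atomic exactly when $F$ is $\mathcal K$-measurable, and $F^c=F-\mathbf E[F\mid\mathcal K]$ has an atomless spectral measure. See Cornfeld, Fomin and Sinai (1982).

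**(F4)** The Cauchy transform of a finite singular complex measure on a line has finite and equal nontangential limits from the two sides at almost every point. A holomorphic function on a strip, with nontangential limit zero almost everywhere on one boundary line, vanishes identically (Fatou and Luzin–Privalov; see Cima, Matheson and Ross, 2006).

**Lemma 1.** *Let $\mathcal C=\mathcal C_{\sigma,\boldsymbol\alpha}$ be bivariate, and put $\theta=\alpha_2/\sigma$.*

*a) $\mathcal C$ is smooth on $(0,\infty)^2$ and homogeneous of degree one. The function $\mathcal C(\cdot,1)$ is strictly concave, and $\partial_1\mathcal C+\partial_2\mathcal C<1$.*

*b) $\mathcal C$ has power corners. Moreover $a-\mathcal C(a,b)=aJ(a/b)$, where for small $w$*
$$J(w)=\sum_{n\ge0}c_nw^{\theta+n/\sigma}.$$
*The series converges absolutely, $c_0>0$, and every $c_n\neq0$.*

*c) $\partial_2\mathcal C(a,b)=\mathbb P[bZ\le a]$, where $Z$ has a density and $\mathbb E[Z^{-\lambda+\mathrm i\omega}]$ exists and is non-zero for $\lambda\in\{0,1\}$ and $\omega\in\mathbb R$.*

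*Proof.* Put $\zeta_i=\mathbb E[G_i^\sigma]$, and take $G_i'\sim\mathrm{Gamma}(\alpha_i+\sigma,1)$, with all four variables independent. Since $\partial_1\mathcal C(a,b)=\mathbb E[A_1;\,aA_1<bA_2]$, and similarly for $\partial_2\mathcal C$,
$$\partial_1\mathcal C=\mathbb P\Big[\frac{aG_1'^\sigma}{\zeta_1}<\frac{bG_2^\sigma}{\zeta_2}\Big],\qquad\partial_2\mathcal C=\mathbb P\Big[\frac{bG_2'^\sigma}{\zeta_2}<\frac{aG_1^\sigma}{\zeta_1}\Big].$$
Euler's identity $\mathcal C=a\,\partial_1\mathcal C+b\,\partial_2\mathcal C$ is the formula of RPL. The first probability is strictly decreasing in $a$. Replacing $G_i'$ by $G_i$ strictly increases both probabilities and makes their sum one. This proves a).

Next, $wJ(w)=\int_0^w(1-\partial_1\mathcal C(v,1))\,dv$, and $1-\partial_1\mathcal C(v,1)$ is a positive multiple of
$$\int_0^{(\zeta_2v/\zeta_1)^{1/\sigma}}x^{\alpha_2-1}(1+x)^{-\alpha_1-\alpha_2-\sigma}dx .$$
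The binomial series gives the expansion. As $J$ increases to one, $J(w)\asymp\min\{1,w^\theta\}$. The other corner is symmetric, which proves b).

For c), take $Z=(\zeta_1/\zeta_2)(G_2'/G_1)^\sigma$. The moment in question is a non-zero multiple of $\Gamma(\alpha_2+\sigma(1-\lambda+\mathrm i\omega))\,\Gamma(\alpha_1+\sigma(\lambda-\mathrm i\omega))$. ∎

### Proof of Theorem 1

Let $\xi_i=\log W_i$ have distribution function $F_i$, and put $S_i=1-F_i$. Let $\mu$ be the image of $\rho^\star$ under the logarithm, and set
$$m(t)=\mu((t,\infty)),\qquad u_i(x)=U_i(e^x)=\int S_i(x-t)\,\mu(dt).$$
By independence of the scores,
$$\Delta(x,y):=\int S_1(x-t)F_2(y-t)\,\mu(dt)=u_1(x)-\mathcal C(u_1(x),u_2(y)).\tag{3}$$
If $\mu$ had finite mass $\lambda$, letting $x,y\to-\infty$ would give $\mathcal C(\lambda,\lambda)=\lambda$, contrary to Definition 3. So $\mu$ is infinite, and each $u_i$ takes every positive value.

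*Comparison of the tails.* If $u_1(x)>0$, choose $y$ with $u_2(y)=Nu_1(x)$. Inserting $1=S_2(y-t)+F_2(y-t)$ gives
$$\int_{t\le x-R}S_1(x-t)\,\mu(dt)\le S_1(R)u_2(y)+\Delta(x,y)\lesssim\big(NS_1(R)+N^{-\theta}\big)u_1(x).$$
The second coordinate is symmetric. Hence there is a function $\epsilon(R)\to0$ such that, for all $x$,
$$\int_{t\le x-R}S_i(x-t)\,\mu(dt)\le\epsilon(R)\,u_i(x).\tag{4}$$
For a fixed large $R$ it follows that
$$\tfrac12m(x+R)\le u_i(x)\le2m(x-R).\tag{5}$$

Definition 3 gives $\mathcal C(a,a)\ge\mathcal C(a/N,a)\ge\beta a$ for a large $N$ and some $\beta>0$. Since $\xi_2$ has a density, there is $\ell>0$ such that every interval of length $\ell$ has probability at most $\beta/2$ under its law. Given $y$ with $a=u_2(y)>0$, choose $x$ with $u_1(x)=a$. Then
$$\beta a-u_2(y+\ell)\le\mathcal C(a,a)-\mathcal C(a,u_2(y+\ell))=\Delta(x,y+\ell)-\Delta(x,y)\le\beta a/2.$$
So $u_2$ is everywhere positive and $u_2(y+1)\asymp u_2(y)$. With (5), this yields $u_1\asymp u_2\asymp m\asymp m(\cdot+1)$, and therefore
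$$\Delta(x,y)\asymp m(x)\min\{1,(m(x)/m(y))^\theta\}.\tag{6}$$

Splitting (3) at $t=x-R$ and using (4) gives $\Delta(x,x-2R)\le(\epsilon(R)+F_2(-R))\,u_1(x)$. By (6), there is then $D>0$ with $m(t+D)\le m(t)/2$ for all $t$. Hence
$$\mu((t,t+D])\asymp m(t).\tag{7}$$

*A maximum principle.* By (7), Fubini's theorem and (6),
$$\Delta^*(x,y):=\int S_1(x-t)F_2(y-t)\,m(t)\,dt\asymp\int_0^D\Delta(x+w,y+w)\,dw\asymp\Delta(x,y).$$
For fixed $s$, the function $d_s(t)=\log m(t+s)-\log m(t)$ is bounded. The ratio $\Delta^*(x+s,y+s)/\Delta^*(x,y)$ is a weighted average of $e^{d_s}$. So (6) gives a constant $c$, independent of $s$, with
$$\inf d_s-c\le(1+\theta)d_s(x)-\theta d_s(y)\le\sup d_s+c,\qquad y\le x .$$

Put $c'=(1+\theta+c)/\theta$. Choosing $x$ with $d_s(x)\ge\sup d_s-1$ shows that $d_s(y)\ge\sup d_s-c'$ for all sufficiently negative $y$. In the same way, $d_s(y)\le\inf d_s+c'$ for all sufficiently negative $y$. Thus the oscillation of $d_s$ is at most $2c'$, uniformly in $s$.

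Now (F2) applies to $\log m$. The additive function is locally bounded, hence linear, so $m(t)\asymp e^{-\gamma t}$ for some $\gamma$. Integrability of $\min\{1,z\}$ under $\rho^\star$ forces $0<\gamma<1$. ∎

We record a by-product. Since $\Delta(x,y+D)\ge\mu((0,D])\,S_1(x)F_2(y)$, fixing one variable in (6) gives the first two of the following bounds, and the third is symmetric:
$$S_1(x)\lesssim e^{-\gamma(1+\theta)x},\qquad F_2(x)\lesssim e^{\gamma\theta x},\qquad S_2(x)\lesssim e^{-\gamma(1+\theta')x}.\tag{8}$$

### Proof of Theorem 2

**Proof of a).** If $\rho^\star$ were finite, letting $\boldsymbol y\to0$ would give $\mathbb E[\min_iA_i]=1$, which is false. So $\rho^\star$ is infinite, and $(Y_1,Y_2)$ has a bivariate α-Clayton Lévy copula $\mathcal C$. We may therefore assume $d=2$.

We keep the notation of the previous proof. After multiplying $t,\xi_1,\xi_2$ by $\gamma$, we may take $\gamma=1$. We must show that $\nu_0(dt)=e^t\mu(dt)$ is a multiple of Lebesgue measure.

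**Step 1. A compact family of solutions.** Define
$$k_i(s)=e^sS_i(s),\qquad p(s)=e^{(1+\theta)s}S_1(s),\qquad q(s)=e^{\theta s}F_2(-s).$$
By (8), each $k_i$ is localized and $p(s),q(s)\lesssim\min\{1,e^{\theta s}\}$.

By (7), $\nu_0$ has uniformly bounded mass on unit intervals. So the vague closure $\Omega$ of its translates is compact and metrizable, and $(T_x\nu)(A)=\nu(A+x)$ defines a continuous flow on it. For $\nu\in\Omega$ put
$$V_i=k_i*\nu,\qquad K(x,y)=\int p(x-t)\,q(t-y)\,\nu(dt).$$
The integrands are localized, so these quantities are continuous in $\nu$. For $\nu_0$ we have $V_i(x)=e^xu_i(x)\asymp1$, and (3) reads
$$K(x,y)=e^{\theta(x-y)}\,V_1(x)\,J\big(e^{-(x-y)}V_1(x)/V_2(y)\big).\tag{9}$$
Both statements pass to translates and limits, so they hold uniformly on $\Omega$. In other words, every $e^{-t}\nu(dt)$ with $\nu\in\Omega$ satisfies (3).

Put $f_n=V_1^{1+\theta+n/\sigma}$ and $g_n=V_2^{-\theta-n/\sigma}$. By Lemma 1 b), there is $r_0>0$ such that
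$$K(x,y)=\sum_{n\ge0}c_ne^{-n(x-y)/\sigma}f_n(x)g_n(y),\qquad x-y\ge r_0,\tag{10}$$
with $\sum_n|c_n|e^{-nr_0/\sigma}\sup f_n\sup g_n<\infty$. Writing $f=c_0f_0$, $g=g_0$ and $\delta=\min\{\theta,1/\sigma\}$, we obtain for all $x,y$
$$K(x,y)=f(x)g(y)\mathbf 1_{\{x>y\}}+N(x,y),\qquad|N(x,y)|\lesssim e^{-\delta|x-y|}.\tag{11}$$

**Step 2. The transforms $\hat k_i$ have no zeros, and no $\nu\in\Omega$ is carried by a translate of a lattice.** Fix $\nu\in\Omega$ and put $u_i(x)=e^{-x}V_i(x)$. Let $\varphi$ be continuous, with $|\varphi(x)|\lesssim e^{\lambda x}$ for $\lambda=0$ or $\lambda=1$. Suppose that
$$\mathbb E[\varphi(t+\xi_1)]=0\quad\text{for $\nu$-a.e. }t.\tag{12}$$
We claim that $\varphi$ has a zero.

Give $(t,\xi_1,\xi_2)$ the product of $e^{-t}\nu(dt)$ and the law of $(\xi_1,\xi_2)$. Then $(u_1(t+\xi_1),u_2(t+\xi_2))$ has distribution function $\mathcal C$, and $t+\xi_1$ is recovered a.e. by the generalized inverse $u_1^{-1}$. For a compact interval $I\subset(0,\infty)$, independence and Lemma 1 c) give
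$$0=\int\mathbb E\big[\varphi(t+\xi_1)\mathbf 1_I(u_2(t+\xi_2))\big]e^{-t}\nu(dt)=\int_I\mathbb E\big[\varphi(u_1^{-1}(bZ))\big]\,db .$$
These integrals converge absolutely. For $\lambda=1$, this follows from $\mathbb E[e^{\xi_1}]<\infty$ and the uniform bound for $\nu$ on unit intervals.

The function $\psi(a)=a^\lambda\varphi(u_1^{-1}(a))$ is bounded, and $\mathbb E[Z^{-\lambda}\psi(bZ)]=0$ for a.e. $b$. By (F1) in logarithmic coordinates and Lemma 1 c), $\psi=0$ a.e. This proves the claim.

If $\hat k_1(\omega)=\mathbb E[e^{(1-\mathrm i\omega)\xi_1}]/(1-\mathrm i\omega)$ vanished, the zero-free function $e^{(1-\mathrm i\omega)x}$ would satisfy (12). So $\hat k_1$ has no zeros, and by symmetry neither has $\hat k_2$.

If $\nu$ were carried by $t_0+(2\pi/\omega)\mathbb Z$, then $e^{\mathrm i\omega(x-t_0)}-\mathbb E[e^{\mathrm i\omega\xi_1}]$ would satisfy (12). This function is also zero-free, because $\xi_1$ has a density.

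**Step 3. Under an ergodic law, $f$ and $g$ are uncorrelated.** This step is modelled on Darmois–Skitovich arguments on groups, see Feldman (2008).

Fix an ergodic invariant probability $\mathbf P$ on $\Omega$, with expectation $\mathbf E$. Since $\mathcal C$ is homogeneous, we may multiply $\nu_0$ by a constant so that $\mathbf E[\nu(dt)]=dt$. We identify a stationary process with its value at zero.

The stationary random measure $\nu$ has a locally finite spectral measure $\Sigma$, namely its Bartlett spectrum plus a unit atom at zero. It satisfies
$$\tau_{a*\nu,\,b*\nu}=\hat a\,\overline{\hat b}\;\Sigma\tag{13}$$
for Schwartz functions $a,b$, see Daley and Vere-Jones (2003, Section 8.2). The identity extends to localized functions by approximation, because $\nu$ is uniformly bounded on unit intervals.

Every atom $\omega$ of $\Sigma$ is an eigenvalue of the flow. Let $\chi$ be a corresponding eigenfunction, with $|\chi|=1$ and $\chi(t)=e^{\mathrm i\omega t}\chi$. By stationarity and (13), there is a constant $M_\omega$ with
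$$\mathbf E[\bar\chi\,\nu(dt)]=M_\omega e^{\mathrm i\omega t}dt,\qquad\Sigma(\{\omega\})=|M_\omega|^2.\tag{14}$$
Clearly $|M_\omega|\le1$. Equality would force $\bar\chi e^{-\mathrm i\omega t}=M_\omega$ for $\nu$-a.e. $t$, almost surely. By Step 2, therefore,
$$|M_\omega|<1\quad\text{for }\omega\ne0.\tag{15}$$

Put $\kappa(r)=\mathbf E[K(r,0)]=(p*q)(r)$. For $0<\operatorname{Re}z<\theta$, define
$$P(z)=\int e^{-zs}p(s)\,ds,\qquad Q(z)=\int e^{-zs}q(s)\,ds,\qquad L(z)=P(z)Q(z).$$
Thus $L$ is the Laplace transform of $\kappa$. For small $\varepsilon>0$, consider the probability densities $p_\varepsilon(s)=e^{-\varepsilon s}p(s)/P(\varepsilon)$ and $q_\varepsilon(s)=e^{-\varepsilon s}q(s)/Q(\varepsilon)$. Set
$$f^\varepsilon=p_\varepsilon*\nu,\qquad g^\varepsilon(y)=\int q_\varepsilon(t-y)\,\nu(dt).$$
Integrate $K(x,x-r)$ and $K(y+r,y)$ against $\varepsilon e^{-\varepsilon r}dr$ over $\mathbb R$. By (11), uniformly on $\Omega$,
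$$\begin{aligned}\varepsilon L(\varepsilon)f^\varepsilon(x)&=f(x)\,\varepsilon\int_0^\infty e^{-\varepsilon r}g(x-r)\,dr+O(\varepsilon),\\ \varepsilon L(\varepsilon)g^\varepsilon(y)&=g(y)\,\varepsilon\int_0^\infty e^{-\varepsilon r}f(y+r)\,dr+O(\varepsilon).\end{aligned}\tag{16}$$
Let $b=\mathbf E[f]\,\mathbf E[g]>0$. As $\varepsilon\to0$, the mean ergodic theorem gives
$$\varepsilon L(\varepsilon)\to b,\qquad f^\varepsilon\to f/\mathbf E[f],\qquad g^\varepsilon\to g/\mathbf E[g],\tag{17}$$
where the last two limits are in $L^2$.

Write $\tau=\tau_{f,g}$. By (11), $\varepsilon L(\varepsilon+\mathrm i\omega)\to\tau(\{\omega\})$ for every $\omega$. By (13),
$$\tau_{f^\varepsilon,g^\varepsilon}(d\omega)=\frac{L(\varepsilon+\mathrm i\omega)}{L(\varepsilon)}\,\Sigma(d\omega),$$
and the fraction has modulus at most one. Using (17) on the left and dominated convergence on compact sets on the right, we get
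$$\tau(d\omega)=\tau(\{\omega\})\,\Sigma(d\omega).$$
So $\tau$ is purely atomic, and by (14) and (15) its only atom is at zero. Hence $\mathbf E[f(r)g(0)]=b$ for all $r$, and
$$\kappa(r)=b\,\mathbf 1_{\{r>0\}}+O(e^{-\delta|r|}).\tag{18}$$

**Step 4. The measure $\Sigma$ is purely atomic.** Let $\tilde\nu$ be an independent copy of $\nu$, and mark by a tilde the quantities computed from it. The flow acts on both copies simultaneously. Put $\eta(s)=\kappa(s)-\kappa(s-1)$ and
$$\begin{aligned}H(x,y)&=\int\tilde K(x,u)\,[K(u,y)-K(u-1,y)]\,du\\&=\iint p(x-t')\,\eta(t'-t)\,q(t-y)\,\tilde\nu(dt')\,\nu(dt).\end{aligned}\tag{19}$$
By (18), $|\eta(s)|\lesssim e^{-\delta|s|}$ and $\int\eta=b$. So $\hat\eta$ is real analytic and has at most countably many zeros. We will compute one correlation of $H$ from each line of (19).

*A bound.* Monotonicity of $S_1$ and $F_2$ gives $p(s)\lesssim\int_0^1p(s-v)\,dv$, and likewise for $q$. To bound the double integral we may therefore replace $\nu$ and $\tilde\nu$ by Lebesgue measure:
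$$\iint p(x-t')\,|\eta(t'-t)|\,q(t-y)\,\tilde\nu(dt')\,\nu(dt)\lesssim(\kappa*e^{-\delta|\cdot|})(x-y).$$
Thus $H$ is uniformly bounded and decays exponentially as $x-y\to-\infty$. This bound also justifies the uses of Fubini's theorem below.

*The first line.* Put $\nabla f(u)=f(u)-f(u-1)$. By (11),
$$K(u,y)-K(u-1,y)=\nabla f(u)\,g(y)\mathbf 1_{\{u>y\}}+N_1(u,y),\qquad|N_1(u,y)|\lesssim e^{-\delta|u-y|}.$$
Multiplying out gives, uniformly as $x-y\to\infty$,
$$\begin{aligned}H(x,y)={}&\tilde f(x)g(y)\int_y^x\tilde g(u)\nabla f(u)\,du+\tilde f(x)\int_{\mathbb R}\tilde g(u)N_1(u,y)\,du\\&+g(y)\int_{\mathbb R}\tilde N(x,u)\nabla f(u)\,du+o(1).\end{aligned}$$
The last two integrals are bounded stationary processes in $y$ and $x$, respectively. Since $H$ is bounded and $\tilde f,g$ are bounded below, the integrals $I(y,x)=\int_y^x\tilde g\,\nabla f$ are uniformly bounded.

We use the standard averaging argument for bounded cocycles. The variables $E_T=T^{-1}\int_0^TI(-s,0)\,ds$ are uniformly bounded and satisfy $E_T(x)-E_T(0)=I(0,x)+O(|x|/T)$. A weak $L^2$ limit point $E$ thus satisfies $I(0,x)=E(x)-E(0)$ a.s., for every $x$. Consequently there are bounded stationary processes $\Phi,\Psi$ with
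$$H(r,0)=\tilde f(r)\Psi(0)+\Phi(r)g(0)+o(1),\qquad r\to\infty.\tag{20}$$

Fix $v\in\mathbb R$ and put
$$X_1=f^c(v),\qquad X_2=g^c(-v),\qquad\mathcal T(r)=\mathbf E[X_1(r)\tilde X_2(0)H(r,0)].$$
By (20),
$$\mathcal T(r)=\mathbf E\big[(X_1\tilde f)(r)\,(\tilde X_2\Psi)(0)\big]+\mathbf E\big[(X_1\Phi)(r)\,(\tilde X_2g)(0)\big]+o(1).$$
By independence, $X_1\tilde f$ and $\tilde X_2g$ have spectral measures $\tau_{f^c}*\tau_f$ and $\tau_{g^c}*\tau_g$. Both are atomless, so neither cross-spectral measure has an atom at zero. Therefore
$$\varepsilon\int e^{-\varepsilon r}\mathcal T(r)\,dr\to0.\tag{21}$$

*The second line.* Since $\mathbf E[\nu(dt)]=dt$, we can write $\mathbf E[X_j\,\nu(dt)]=a_j(t)\,dt$ with $a_j$ locally integrable. Independence and stationarity give
$$\mathcal T(r)=\iint p(r-t')\,\eta(t'-t)\,q(t)\,a_1(t-r)\,a_2(t')\,dt\,dt'.$$
Change variables from $(r,t',t)$ to $r-t'$, $s=t'-t$ and $t$. This yields
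$$\varepsilon\int e^{-\varepsilon r}\mathcal T(r)\,dr=\varepsilon L(\varepsilon)\int e^{-\varepsilon s}\eta(s)\,\mathbf E[X_1f^\varepsilon(-s)]\,\mathbf E[X_2g^\varepsilon(s)]\,ds.$$
By (17) and (21), letting $\varepsilon\to0$ gives
$$0=\int\eta(s)\,\mathbf E[f^c(v)f(-s)]\,\mathbf E[g^c(-v)g(s)]\,ds=\int e^{\mathrm i\omega v}\hat\eta(-\omega)\,(\tau_{f^c}*\tau_{g^c})(d\omega).$$
This holds for all $v$. So the positive atomless measure $\tau_{f^c}*\tau_{g^c}$ is carried by a countable set, and must vanish. Hence $f^c=0$ or $g^c=0$.

It follows that one of $V_1,V_2$ is $\mathcal K$-measurable. Since $\tau_{V_i}=|\hat k_i|^2\Sigma$ and $\hat k_i$ has no zeros, $\Sigma$ is purely atomic. The same formula then shows that both $V_1$ and $V_2$ are $\mathcal K$-measurable.

**Step 5. Lebesgue measure belongs to $\Omega$.** Suppose that $\Sigma$ has an atom $\omega\neq0$. Take $\chi$ and $M=M_\omega$ as in (14), so that $0<|M|<1$. For $j,l\in\{0,1\}$ and $0<\operatorname{Re}z<\theta$, define
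$$L_{jl}(z)=\int e^{-zr}\,\mathbf E\big[\bar\chi(r)^jK(r,0)\chi^l\big]\,dr.$$
By (14), $L_{jl}(z)=M_{jl}\,P(z+\mathrm ij\omega)\,Q(z+\mathrm il\omega)$, where $M_{00}=M_{11}=1$, $M_{10}=M$ and $M_{01}=\bar M$. Hence
$$L_{10}L_{01}=|M|^2L_{00}L_{11}.\tag{22}$$

We extend this identity to the left by pseudocontinuation, a method described in Ross and Shapiro (2002). Let $\tau_{njl}$ be the cross-spectral measure of $\bar\chi^jf_n$ and $\bar\chi^lg_n$. It is purely atomic by Step 4. By (10), $L_{jl}$ is the sum of a function holomorphic on $\operatorname{Re}z<\theta$, coming from $r<r_0$, and
$$\sum_{n\ge0}c_n\int\frac{e^{-(z+n/\sigma-\mathrm i\lambda)r_0}}{z+n/\sigma-\mathrm i\lambda}\,\tau_{njl}(d\lambda).$$
This series converges locally uniformly off the lines $\operatorname{Re}z=-n/\sigma$, and we use it to define $L_{jl}$ in the strips between them.

Near any one of these lines, only one term fails to be holomorphic. That term is an entire function times the Cauchy transform of an atomic measure. By (F4), the function $L_{10}L_{01}-|M|^2L_{00}L_{11}$ has equal nontangential limits from both sides, almost everywhere on each line. By (F4) again, and induction, it vanishes in every strip.

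As $\varepsilon\downarrow0$,
$$\varepsilon L_{jl}(-n/\sigma+\varepsilon)\to c_n\tau_{njl}(\{0\})=c_n\,\mathbf E[\bar\chi^jf_n]\,\mathbf E[\chi^lg_n].$$
Substituting in (22) gives
$$c_n^2\,(1-|M|^2)\,\mathbf E[f_n]\,\mathbf E[g_n]\,\mathbf E[\bar\chi f_n]\,\mathbf E[\chi g_n]=0.$$
The first four factors are non-zero. Therefore the entire function
$$\Pi(s)=\mathbf E[\bar\chi V_1^{1+s}]\;\mathbf E[\chi V_2^{-s}]$$
vanishes at $s=\theta+n/\sigma$ for every $n\ge0$.

Since $V_i\asymp1$, we can write $\Pi(s)=\int w^s\,\pi(dw)$ for a complex measure $\pi$ on a compact subinterval of $(0,\infty)$. By Weierstrass's theorem, the functions $w^{\theta+n/\sigma}$ span a dense subspace of the continuous functions on that interval. So $\pi=0$ and $\Pi\equiv0$.

One of the two entire factors of $\Pi$ must then vanish identically. But the first equals $M\hat k_1(\omega)\ne0$ at $s=0$, and the second equals $\overline{M\hat k_2(\omega)}\neq0$ at $s=-1$. This is a contradiction.

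Thus $\Sigma$ is concentrated at zero. By (13) and ergodicity, $a*\nu$ is a.s. constant for every test function $a$. So $\nu$ is a.s. Lebesgue measure, which therefore belongs to $\Omega$.

**Step 6. Return to $\nu_0$.** Put $v_i=\int k_i$. Fix $r\in\mathbb R$, and let $(l_1,l_2)$ be the gradient of $\mathcal C$ at $(v_1e^{-r},v_2)$. By Lemma 1 a), the function
$$\vartheta(w)=l_1w+l_2-\mathcal C(w,1)$$
is non-negative and vanishes only at $w=e^{-r}v_1/v_2$. By (3) and homogeneity, every $\nu\in\Omega$ satisfies
$$V_2(s)\,\vartheta\big(e^{-r}V_1(s+r)/V_2(s)\big)=(\psi*\nu)(s),\tag{23}$$
where $\psi$ is the localized function
$$\psi(s)=e^s\,[\,l_1S_1(s+r)+l_2S_2(s)-S_1(s+r)S_2(s)\,].$$
For Lebesgue measure the left side of (23) is zero. So $\int\psi=0$ by Step 5, and $\psi$ has a localized primitive.

From now on $\nu=\nu_0$. The function $\psi*\nu_0$ is non-negative, uniformly continuous, and has a bounded primitive. Hence it tends to zero at $\pm\infty$. By (23), $V_1(s+r)/V_2(s)\to v_1/v_2$ as $|s|\to\infty$, for every $r$. With $a_r=k_1(\cdot+r)-k_1$, it follows that
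$$(a_r*\nu_0)(s)=V_1(s+r)-V_1(s)\to0,\qquad|s|\to\infty.\tag{24}$$

By (17), $P(\varepsilon)Q(\varepsilon)\to\infty$. Suppose first that $P(\varepsilon)\to\infty$ along a sequence $\varepsilon\to0$. Then $\sup p_\varepsilon\lesssim1/P(\varepsilon)\to0$, and (24) gives
$$a_r*f^\varepsilon=p_\varepsilon*(a_r*\nu_0)\to0.$$
The average of $g$ in (16) is bounded away from zero and infinity, and its values at $x$ and at $0$ differ by $O(\varepsilon|x|)$. So, along a subsequence, $f^\varepsilon$ converges boundedly and pointwise to a positive multiple of $f$. We conclude that
$$k_1*(f(\cdot+r)-f)=a_r*f=0\quad\text{for every }r.$$
By (F1) and Step 2, $f$ is constant, and so is $V_1$. If instead $Q(\varepsilon)\to\infty$ along a sequence, the same argument with $g^\varepsilon$ shows that $V_2$ is constant.

In either case $k_i*(\nu_0-c\,dt)=0$ for some $i$ and some $c>0$. Convolving with a compactly supported continuous function and applying (F1) gives $\nu_0=c\,dt$. Undoing the normalization, $\rho^\star$ is $\gamma$-stable.

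**Proof of b).** The derivative of (1) in $s_1$ is $\mathbb E[B_1;\ B_j/B_1>s_1/s_j\text{ for all }j\ge2]$. So the Lévy copula determines, and is determined by, the law of $(\log(B_j/B_1))_{j\ge2}$ under the probability $B_1\,d\mathbb P$. Put
$$\psi_1(\omega)=\frac{\mathbb E[B_1^{1-\mathrm i\omega}]}{\mathbb E[A_1^{1-\mathrm i\omega}]},\qquad\psi_j(\omega)=\frac{\mathbb E[B_j^{\mathrm i\omega}]}{\mathbb E[A_j^{\mathrm i\omega}]}\quad(j\ge2).$$
Comparing characteristic functions, the Lévy copula is $\mathcal C_{\sigma,\boldsymbol\alpha}$ exactly when
$$\psi_1(\omega_2+\dots+\omega_d)\prod_{j\ge2}\psi_j(\omega_j)=1\quad\text{for all }\omega_2,\dots,\omega_d.$$
For $d=2$ this is the stated condition.

For $d\ge3$ it implies $\psi_j=1/\psi_1$ for $j\ge2$, and $\psi_1(\omega+\omega')=\psi_1(\omega)\psi_1(\omega')$. As $\psi_1$ is continuous and $\psi_1(-\omega)=\overline{\psi_1(\omega)}$, we get $\psi_j(\omega)=c^{\mathrm i\omega}$ for some $c>0$. So $B_j$ is distributed as $cA_j$ for $j\geq2$, and taking means gives $c=1$. Exchanging two coordinates gives the same conclusion for $B_1$. The converse is Example 1. ∎

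### Proof of Theorem 3

The Lévy density
$$\rho_0(\boldsymbol s)=\sigma\int e^{-(2+\sigma)t}h_0(e^{-t}\boldsymbol s)\,dt\ \propto\ \frac{s_1^{\alpha_1-1}s_2^{\alpha_2-1}}{(s_1+s_2)^{\beta}},\qquad\beta=\alpha_1+\alpha_2+\sigma,$$
has $\sigma$-stable marginals and Lévy copula $\mathcal C_{\sigma,\boldsymbol\alpha}$. For small $\ell>0$, consider its discretization
$$\rho_\ell(\boldsymbol s)=\sigma\ell\sum_{k\in\mathbb Z}e^{-(2+\sigma)k\ell}h_0(e^{-k\ell}\boldsymbol s).$$
Then $\rho_\ell/\rho_0=\ell\sum_k\varphi(\log(s_1+s_2)-k\ell)$, where $\varphi(t)=e^{\beta t-e^t}/\Gamma(\beta)$ is a probability density of bounded variation. Hence $\rho_\ell/\rho_0\to1$ uniformly as $\ell\to0$.

Now put $\phi(s)=s\exp\{\ell^2\sin(2\pi\ell^{-1}\log s)\}$. Both $\phi(s)/s$ and $\phi'(s)$ tend to one uniformly as $\ell\to0$, and $\phi(e^\ell s)=e^\ell\phi(s)$. Define
$$\rho(\boldsymbol s)=\rho_0(\phi(s_1),\phi(s_2))\,\phi'(s_1)\,\phi'(s_2).$$
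For small $\ell$ the map $\phi$ is increasing, so $\rho$ has the same Lévy copula as $\rho_0$. Its marginal tail integrals are proportional to $\phi(y)^{-\sigma}$, so its marginals are not stable.

The ratio $R=\rho/\rho_\ell$ tends to one uniformly and satisfies $R(e^\ell\boldsymbol s)=R(\boldsymbol s)$. Let $c=\int h_0R$ and $h=h_0R/c$. Let $\rho^\star$ put mass $c\,\sigma\ell e^{-\sigma k\ell}$ at $e^{k\ell}$ for each $k\in\mathbb Z$; this is a directing measure because $0<\sigma<1$. Then
$$\int z^{-2}h(\boldsymbol s/z)\,\rho^\star(dz)=R(\boldsymbol s)\rho_\ell(\boldsymbol s)=\rho(\boldsymbol s),$$
and $|h/h_0-1|\le\varepsilon$ for small $\ell$. ∎

### Proof of Theorem 4

Suppose that such a vector exists, and let $\mathcal C$ be its Lévy copula. Put $W_0=\min\{W_1,W_2\}$ and $U_0(y)=U(y,y)=\mathcal C(U_1(y),U_2(y))$. For $j=0,1,2$ and $\lambda>0$,
$$\mathcal M_j(\lambda):=\lambda\int_0^\infty y^{\lambda-1}U_j(y)\,dy=\mathbb E[W_j^\lambda]\int z^\lambda\rho^\star(dz).$$
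For $i=1,2$, the value $\mathcal M_i(\lambda)$ is finite exactly when $\lambda>\gamma_i$. So the scores have all positive moments, and $\gamma_1=\gamma_2=:\gamma$.

The functions $\mathbb E[W_j^\lambda]$ are holomorphic on $\operatorname{Re}\lambda>0$ and tend to one as $\lambda\downarrow0$. For $\operatorname{Re}\lambda>\gamma$,
$$\mathcal M_0(\lambda)\,\mathbb E[W_i^\lambda]=\mathcal M_i(\lambda)\,\mathbb E[W_0^\lambda],\qquad i=1,2.\tag{25}$$

Suppose $\gamma=0$. As $y\to0$, we have $U_j(y)=\kappa_j\log(1/y)+O(1)$, where $\kappa_0=\mathcal C(\kappa_1,\kappa_2)$. Hence $\lambda\mathcal M_j(\lambda)\to\kappa_j$ as $\lambda\downarrow0$. Then (25) gives $\mathcal C(\kappa_1,\kappa_2)=\kappa_1$, contrary to Lemma 1 b).

Suppose $\gamma>0$, and put $\delta=\min\{\gamma,1-\gamma\}$. For $i=1,2$, as $y\to0$,
$$U_i(y)=a_iy^{-\gamma}-b_i+O(y^{\delta}),\qquad a_i=\frac{\kappa_i}{\gamma},\quad b_i=\kappa_i\int_0^\infty\frac{1-e^{-\beta_is}}{s^{1+\gamma}}\,ds>0.$$
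By homogeneity and Taylor's formula, $U_0$ has an expansion of the same form, with
$$a_0=\mathcal C(a_1,a_2),\qquad b_0=b_1\,\partial_1\mathcal C(a_1,a_2)+b_2\,\partial_2\mathcal C(a_1,a_2).$$
Each $U_j$ decays exponentially at infinity. So $\mathcal M_j$ extends meromorphically to $\operatorname{Re}\lambda>-\delta$, with its only pole at $\gamma$ and with $\mathcal M_j(0)=-b_j$.

Identity (25) persists on $\operatorname{Re}\lambda>0$, and letting $\lambda\downarrow0$ gives $b_0=b_1=b_2$. Hence $\partial_1\mathcal C+\partial_2\mathcal C=1$ at $(a_1,a_2)$, contrary to Lemma 1 a). ∎

## References

Baake, M. and Lenz, D. (2004). Dynamical systems on translation bounded measures: pure point dynamical and diffraction spectra. *Ergodic Theory Dynam. Systems* 24, 1867–1893.

Belzile, L. R. and Nešlehová, J. G. (2017). Extremal attractors of Liouville copulas. *J. Multivariate Anal.* 160, 68–92.

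Cima, J. A., Matheson, A. L. and Ross, W. T. (2006). *The Cauchy Transform*. American Mathematical Society.

Cornfeld, I. P., Fomin, S. V. and Sinai, Ya. G. (1982). *Ergodic Theory*. Springer.

Daley, D. J. and Vere-Jones, D. (2003). *An Introduction to the Theory of Point Processes*, Vol. I, 2nd ed. Springer.

Epifani, I. and Lijoi, A. (2010). Nonparametric priors for vectors of survival functions. *Statist. Sinica* 20, 1455–1484.

Evdokimov, K. (2011). Nonparametric identification of a nonlinear panel model with application to duration analysis with multiple spells. Working paper, Princeton University.

Feldman, G. (2008). *Functional Equations and Characterization Problems on Locally Compact Abelian Groups*. European Mathematical Society.

Griffin, J. E. and Leisen, F. (2017). Compound random measures and their use in Bayesian non-parametrics. *J. R. Stat. Soc. B* 79, 525–545.

Hyers, D. H. (1941). On the stability of the linear functional equation. *Proc. Natl. Acad. Sci. USA* 27, 222–224.

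Kallsen, J. and Tankov, P. (2006). Characterization of dependence of multidimensional Lévy processes using Lévy copulas. *J. Multivariate Anal.* 97, 1551–1572.

Kotlarski, I. (1967). On characterizing the gamma and the normal distribution. *Pacific J. Math.* 20, 69–76.

Leisen, F. and Lijoi, A. (2011). Vectors of two-parameter Poisson–Dirichlet processes. *J. Multivariate Anal.* 102, 482–495.

Riva-Palacio, A. and Leisen, F. (2019). Compound vectors of subordinators and their associated positive Lévy copulas. arXiv:1909.12112.

Ross, W. T. and Shapiro, H. S. (2002). *Generalized Analytic Continuation*. American Mathematical Society.

Rudin, W. (1991). *Functional Analysis*, 2nd ed. McGraw-Hill.

Sato, K. (1999). *Lévy Processes and Infinitely Divisible Distributions*. Cambridge University Press.
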